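# How Far the Pivotal Test for Sufficiency Can Be Relaxed

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Parsons characterized P-matrices, and Cottle and Guu sufficient matrices, by testing small principal submatrices of all principal pivotal transforms. For every $r$ we find the largest subclass of $P_0$ that has such a test of order $r$, among tests invariant under principal rearrangement and diagonal congruence. For $r=2$ this class properly contains the union of the row and the column sufficient matrices, and its linear complementarity problems reduce in polynomial time to those with P-matrices. Examples show that this is the limit. For $r=3$ the problem is NP-complete. It is also NP-complete for every invariant test of order 2 that admits a matrix outside the class, provided the test is unaffected by positive row scaling, accepts skew-symmetric matrices, and rejects negative diagonal entries.

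## 1. INTRODUCTION

A matrix $M\in\mathbb R^{n\times n}$ is *column sufficient* if the inequalities $x_i(Mx)_i\le 0$, $i=1,\dots,n$, can hold together only as equations. It is *row sufficient* if $M^T$ has this property, and *sufficient* if both $M$ and $M^T$ do. These classes were introduced in [8] for the study of the linear complementarity problem (LCP)

$$(q,M):\qquad x\ge 0,\qquad y=q+Mx\ge 0,\qquad x^Ty=0,$$

whose solution set we denote by $\mathrm{SOL}(q,M)$. They lie between the class $P$ of matrices with positive principal minors and the class $P_0$ of matrices with nonnegative ones. At the first extreme the LCP always has exactly one solution. At the second, deciding solvability is NP-complete [13, Section 3.4].

By a theorem of Parsons [14], $M\in P$ if and only if every principal pivotal transform of $M$ has a positive diagonal. Cottle and Guu [6] found analogues of order 2 for row and column sufficiency. In particular, $M$ is sufficient if and only if every principal pivotal transform $\bar M$ has a nonnegative diagonal and satisfies, for $i\ne j$,

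$$\bar m_{ii}=0\quad\Rightarrow\quad \bar m_{ij}=\bar m_{ji}=0\ \text{ or }\ \bar m_{ij}\bar m_{ji}<0. \tag{1}$$

Further characterizations of sufficiency have since been given by Väliaho [17, 18] and by E.-Nagy and Végh [9]. Tseng [16] proved that recognizing column or row sufficiency is co-NP-complete.

Our question is how large a part of $P_0$ can be described by a test of this kind. For order 2, the answer is obtained by weakening (1) to

$$\bar m_{ii}=\bar m_{jj}=0\quad\Rightarrow\quad \bar m_{ij}=\bar m_{ji}=0\ \text{ or }\ \bar m_{ij}\bar m_{ji}<0. \tag{2}$$

Throughout, tests are assumed invariant under principal rearrangement and under $M\mapsto DMD$, where $D$ is diagonal and nonsingular. We prove the following.

- For each $r$ there is a largest subclass $\Pi_r$ of $P_0$ having a test of order $r$. Here $\Pi_1=P$, and $\Pi_2$ is given by (2). No test of finite order describes $P_0$ itself (Section 3).
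- For $M\in\Pi_2$, the LCP obeys a theorem of the alternative, and its solution set is empty or contractible. With rational data it reduces to one P-matrix LCP and one linear program (Section 4).
- Suppose a test of order 2 is unaffected by positive row scaling, accepts skew-symmetric matrices, and rejects negative diagonal entries. Then either its class lies in $\Pi_2$, or the LCP is NP-complete on that class. The LCP is also NP-complete on $\Pi_3$ (Section 5).
- Deciding column sufficiency is co-NP-complete even for matrices known to be row sufficient, and hence known to lie in $\Pi_2$ (Section 6).

The closest earlier results on the LCP concern other classes. The duality theorem of Fukuda and Terlaky [10] applies to sufficient matrices. Lemke's method processes those $P_0$-matrices for which feasibility implies solvability [2], and these include the row sufficient ones. Column sufficiency is equivalent to convexity of all solution sets [8], while for a general $P_0$-matrix a solution set is connected if it has a bounded component [11]. We shall exhibit a matrix in $\Pi_2$ that has both a feasible unsolvable problem and a nonconvex solution set.

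## 2. BASIC PROPERTIES

When $M_{\alpha\alpha}$ is nonsingular, $\varphi_\alpha(M)$ denotes the corresponding principal pivotal transform. It is the matrix of the system obtained from $y=Mx$ by exchanging $x_i$ and $y_i$ for $i\in\alpha$. The empty submatrix has determinant 1, and $\varphi_\emptyset(M)=M$. We write $\triangle$ for symmetric difference and $e$ for a vector of ones.

We use the following known facts. (See [7, 15] for the first four and [5, 6, 8] for the last.)

(B1) $\varphi_\beta(\varphi_\alpha(M))=\varphi_{\alpha\triangle\beta}(M)$ whenever the left side is defined. If $\alpha\subseteq\gamma$, then $\varphi_\alpha(M_{\gamma\gamma})=\varphi_\alpha(M)_{\gamma\gamma}$.

(B2) $\det\varphi_\alpha(M)_{\beta\beta}=\det M_{\alpha\triangle\beta,\alpha\triangle\beta}/\det M_{\alpha\alpha}$. The block of $\varphi_\alpha(M)$ on the complement of $\alpha$ is the Schur complement of $M_{\alpha\alpha}$, and its rank is $\operatorname{rank}M-|\alpha|$.

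(B3) If $D$ is diagonal and nonsingular, then $\varphi_\alpha(DMD)=D'\varphi_\alpha(M)D'$, where $D'$ arises from $D$ by inverting the diagonal entries indexed by $\alpha$.

(B4) $M\in P$ if and only if $x=0$ is the only vector with $x_i(Mx)_i\le0$ for all $i$. In that case $(q,M)$ has a unique solution for every $q$. If $M\in P_0$ and $\varepsilon>0$, then $M+\varepsilon I\in P$.

(B5) The column (row) sufficient matrices lie in $P_0$ and include $P$ and all positive semidefinite matrices, symmetric or not. They are closed under principal rearrangement, principal pivoting, and passage to principal submatrices. If $b\ne0$, then $\begin{pmatrix}a&b\\0&0\end{pmatrix}$ is not column sufficient, so its transpose is not row sufficient.

A *pivotal submatrix* of $M$ is a nonempty principal submatrix of a principal pivotal transform of $M$. Two matrices are *equivalent* if one arises from the other by a principal rearrangement and a scaling $M\mapsto DMD$ as in (B3).

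**Definition.** A **test of order** $r$ is a set $\mathcal T$ of real square matrices of order at most $r$ that is closed under equivalence. A matrix **passes** $\mathcal T$ if all its pivotal submatrices of order at most $r$ belong to $\mathcal T$. The class of matrices, of all orders, that pass $\mathcal T$ is denoted $C(\mathcal T)$.

By (B1) and (B3), $C(\mathcal T)$ is closed under equivalence and under passage to pivotal submatrices. By (B2), pivotal submatrices of $P_0$-matrices are again in $P_0$, and likewise for $P$.

## 3. THE LARGEST CLASS WITH A TEST OF ORDER $r$

Two kinds of matrix govern the answer. A *path of order* $k$ is a $k\times k$ matrix whose nonzero entries, after a principal rearrangement, occupy exactly the positions $(1,2),\dots,(k-1,k)$. A *cycle of order* $k$ is defined in the same way, with the further position $(k,1)$. Thus the path of order 1 is $(0)$, and a cycle of order 1 is a nonzero scalar.

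Every path of order $k$ is equivalent to the nilpotent Jordan block $J_k$, since equations $d_id_{i+1}=b_i\ne0$ can be solved one after another. A cycle is nonsingular, and its inverse is a cycle. Deleting one index from a cycle of order $k\ge2$ leaves a path of order $k-1$.

**Definition.** For $r\ge1$, let $\Pi_r$ be the class of $P_0$-matrices none of whose pivotal submatrices is a path of order $r$.

Our first lemma combines the elimination argument of [6, Lemma 3] with the familiar fact that a shortest directed circuit has no chord.

**Lemma 1.** *Suppose that no pivotal submatrix of $M$ is a cycle of order greater than $r$. Then the determinant of every nonsingular pivotal submatrix $N$ of $M$ is a product of determinants of pivotal submatrices of $M$ of order at most $r$.*

**Proof.** Form the digraph having an arc $i\to j$ whenever $n_{ij}\ne0$, with loops allowed. Since $\det N\neq0$, it contains a directed circuit. Let $\gamma$ be the vertex set of a shortest one. Any further arc within $\gamma$ would yield a shorter circuit, so $N_{\gamma\gamma}$ is a cycle. Hence it is nonsingular and $|\gamma|\le r$.

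If $N_{\gamma\gamma}\ne N$, let $S$ be its Schur complement in $N$. Then $\det N=\det N_{\gamma\gamma}\det S$, and $S$ is a smaller nonsingular pivotal submatrix of $M$. The lemma follows by induction on the order of $N$. ∎

**Theorem 1.** *Let $r\ge1$.*

(i) *$\Pi_r=C(\mathcal T_r)$, where $\mathcal T_r$ consists of the $P_0$-matrices of order at most $r$ other than the paths of order $r$.*

(ii) *If $\mathcal T$ is any test of order $r$ with $C(\mathcal T)\subseteq P_0$, then $C(\mathcal T)\subseteq\Pi_r$.*

(iii) *$P=\Pi_1\subsetneq\Pi_2\subsetneq\cdots$, and the union of these classes is $P_0$. In particular, neither $\Pi_{r+1}$ nor $P_0$ has a test of order $r$.*

**Proof.** (i) Every member of $\Pi_r$ passes $\mathcal T_r$, by (B2). Conversely, suppose $M$ passes. Then no pivotal submatrix of $M$ is a path of order $r$, and so none is a cycle of order greater than $r$. By Lemma 1, each nonzero principal minor of $M$ is a product of nonnegative numbers. Thus $M\in P_0$, and so $M\in\Pi_r$.

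(ii) Suppose that some member of $C(\mathcal T)$ has a path of order $r$ as a pivotal submatrix. That path passes $\mathcal T$, and by equivalence so does every path of order $r$. Let $N$ be a cycle of order $r+1$, with the sign of one entry chosen so that $\det N<0$.

All proper nonempty principal submatrices of $N$ are singular. Its only principal pivotal transforms are therefore $N$ and $N^{-1}$, both of which are cycles. Consequently every pivotal submatrix of $N$ of order at most $r$ is a principal submatrix of a path of order $r$, and belongs to $\mathcal T$. Hence $N\in C(\mathcal T)\setminus P_0$, a contradiction.

(iii) By (B2), $P\subseteq\Pi_1$. If $M\in P_0\setminus P$, choose a minimal $\alpha$ with $\det M_{\alpha\alpha}=0$, and let $i\in\alpha$. The $i$th diagonal entry of $\varphi_{\alpha\setminus\{i\}}(M)$ is zero, so $M\notin\Pi_1$.

A path of order $r+1$ contains one of order $r$, whence $\Pi_r\subseteq\Pi_{r+1}$. The inclusion is strict because $J_r\in\Pi_{r+1}\setminus\Pi_r$. Every $P_0$-matrix of order $n$ lies in $\Pi_{n+1}$. The last assertion now follows from (ii). ∎

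Thus Parsons's theorem cannot be extended within $P_0$ at order 1. At order 2 there is room to spare, as we now show.

**Lemma 2.** *A matrix belongs to $\Pi_2$ if and only if each of its principal pivotal transforms has a nonnegative diagonal and satisfies (2). All column sufficient matrices and all row sufficient matrices belong to $\Pi_2$.*

**Proof.** For a $2\times2$ matrix with zero diagonal, the conclusion of (2) says exactly that the matrix is in $P_0$ and is not a path. The conditions are therefore necessary.

Conversely, assume they hold. If a $2\times2$ pivotal submatrix has a positive diagonal entry, its determinant is the product of that entry and a diagonal entry of another transform. It is therefore in $P_0$, and it is not a path. If it has zero diagonal, (2) applies. So the matrix passes $\mathcal T_2$.

The last statement follows from (B5), since a path of order 2 is neither column nor row sufficient. ∎

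**Example.** Consider the irreducible matrix

$$M=\begin{pmatrix}0&0&1\\1&1&0\\-1&1&0\end{pmatrix}. \tag{3}$$

Its principal minors on $\emptyset,\{2\},\{1,3\},\{1,2,3\}$ are $1,1,1,2$, and the other four vanish. By (B2), every transform of $M$ has positive principal minors on $\{2\}$ and on $\{1,3\}$. No pair of indices can then carry a path, so $M\in\Pi_2$. Applying (B5) to the submatrices on $\{1,2\}$ and $\{2,3\}$ shows that $M$ is neither column nor row sufficient.

Both failures are visible in the LCP. For $q=(0,-1,2)^T$, the solution set is the broken line from $(0,1,0)$ through $(1,0,0)$ to $(2,0,0)$. For $q=(1,1,-1)^T$, the point $(0,1,0)$ is feasible. Yet there is no solution, because complementarity forces $x_1=x_2=0$, and then $y_3=-1$.

**Remark.** Theorem 1(ii) needs invariance under scaling. Suppose we enlarge $\mathcal T_2$ by admitting the paths of order 2 whose nonzero entry exceeds 1 in absolute value. Any cycle of order at least 3 is still rejected, because either it or its inverse contains a rejected path. By Lemma 1 the resulting class lies in $P_0$, and it contains $2J_2\notin\Pi_2$.

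## 4. THE LINEAR COMPLEMENTARITY PROBLEM ON $\Pi_2$

We study $(q,M)$ through the perturbed matrices $M+\varepsilon I$. This device is classical. (See [7, Section 5.6] and [19]. Adler and Verma [1] use perturbation to reduce classes of LCPs to their strict counterparts.) What condition (2) contributes is a bound on the sensitivity of the perturbed problem.

For $M\in P_0$ and $\varepsilon>0$, let $s_\varepsilon(p)$ denote the unique solution of $(p,M+\varepsilon I)$. Each index set $\alpha$ determines a *basic solution*

$$x_\alpha=-(M_{\alpha\alpha}+\varepsilon I)^{-1}p_\alpha,\qquad x_i=0\ \ (i\notin\alpha),\qquad y=p+(M+\varepsilon I)x. \tag{4}$$

We call $\alpha$ *feasible* if these $x$ and $y$ are nonnegative, in which case $x=s_\varepsilon(p)$. The support of $s_\varepsilon(p)$ is always feasible. Norms are Euclidean.

**Lemma 3.** *If $M\in\Pi_2$, there is a constant $c$ such that*

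$$\|s_\varepsilon(p)-s_\varepsilon(p')\|\le\frac c\varepsilon\,\|p-p'\|\qquad\text{for all }p,p'\text{ and }0<\varepsilon\le1 .$$

**Proof.** Let $N$ be a principal submatrix of $M$, of order $k$. Choose a maximal, possibly empty, set $\beta$ with $N_{\beta\beta}$ nonsingular. By (B2), all nonempty principal minors of the Schur complement $S$ of $N_{\beta\beta}$ in $N$ vanish. Thus $s_{ii}=0$ and $s_{ij}s_{ji}=0$ for all $i,j$, and (2) gives $S=0$. Hence $\operatorname{rank}N=|\beta|$.

The coefficient of $\varepsilon^{k-|\beta|}$ in $\det(N+\varepsilon I)$ is the sum of the principal minors of order $|\beta|$, which is positive. So the algebraic multiplicity of zero as an eigenvalue of $N$ does not exceed the nullity of $N$. It follows that $N$ is similar to the direct sum of a zero matrix and a nonsingular matrix, either of which may be absent. Therefore $\varepsilon(N+\varepsilon I)^{-1}$, which is continuous on $(0,1]$ by (B4), is bounded there. Let $c$ bound its operator norm for all choices of $N$.

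Now fix $\varepsilon$. The vectors $p$ for which a given $\alpha$ is feasible form a closed convex cone. On that cone, by (4), $s_\varepsilon$ agrees with a linear map of norm at most $c/\varepsilon$. These cones cover $\mathbb R^n$, so the segment from $p$ to $p'$ splits into finitely many segments, each lying in one cone. Adding the estimates along them proves the lemma. ∎

**Theorem 2.** *Let $M\in\Pi_2$ have order $n$, and let $q\in\mathbb R^n$.*

(i) *If $\mathrm{SOL}(q,M)$ is nonempty, it is a Lipschitz retract of $\mathbb R^n$. In particular, it is contractible.*

(ii) *Exactly one of the following holds: either $(q,M)$ has a solution, or there are vectors $\bar x$ and $u\ne0$ such that*

$$\bar x+tu\in\mathrm{SOL}(q+u,M)\qquad\text{for all }t\ge0. \tag{5}$$

(iii) *For rational data, one can find a solution of $(q,M)$, or prove that none exists, by solving one P-matrix LCP of order $n$ and one linear program, with polynomial additional work. Given that $M\in\Pi_2$, both solvability and unsolvability have certificates verifiable in polynomial time.*

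**Proof.** Put $F_\varepsilon(z)=s_\varepsilon(q-\varepsilon z)$ for $0<\varepsilon\le1$. By Lemma 3,

$$\|F_\varepsilon(z)-F_\varepsilon(z')\|\le c\|z-z'\|. \tag{6}$$

Since $q-\varepsilon x+(M+\varepsilon I)x=q+Mx$, every solution of $(q,M)$ is a fixed point of $F_\varepsilon$.

Fix $z$ and put $p=q-\varepsilon z$ in (4). The components of the finitely many basic solutions are rational functions of $\varepsilon$, so their signs are constant for small $\varepsilon>0$. Hence a single $\alpha$ is feasible for all small $\varepsilon$, and on such an interval $F_\varepsilon(z)$ is a rational function of $\varepsilon$.

(i) Let $x^*\in\mathrm{SOL}(q,M)$. By (6), $\|F_\varepsilon(z)-x^*\|\le c\|z-x^*\|$. Being bounded and rational, $F_\varepsilon(z)$ has a limit $F(z)$ as $\varepsilon\downarrow0$. The map $F$ is Lipschitz by (6), and it fixes every solution. Passing to the limit in the conditions that define $F_\varepsilon(z)$ gives $F(z)\in\mathrm{SOL}(q,M)$. Thus $F$ is the required retraction.

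(ii) Let $x(\varepsilon)=s_\varepsilon(q)$, and let $\alpha$ be feasible for $(q,M+\varepsilon I)$ for all small $\varepsilon$. As $s_\varepsilon(0)=0$, Lemma 3 gives $x(\varepsilon)=O(1/\varepsilon)$. There are therefore expansions

$$x(\varepsilon)=\frac u\varepsilon+x^0+O(\varepsilon),\qquad y(\varepsilon)=\frac{Mu}\varepsilon+(q+u+Mx^0)+O(\varepsilon).$$

Both displayed coefficients of $x_i(\varepsilon)$ vanish for $i\notin\alpha$, and both displayed coefficients of $y_i(\varepsilon)$ vanish for $i\in\alpha$. In every component, nonnegativity implies that the first coefficient is positive, or else that it is zero and the second is nonnegative. Hence $x^0+tu\in\mathrm{SOL}(q+u,M)$ for all $t\ge t_0$, with $t_0$ sufficiently large. If $u=0$, then $x^0$ solves $(q,M)$. Otherwise (5) holds with $\bar x=x^0+t_0u$.

Suppose now that (5) holds for some $\bar x$ and $u$, and that $x^*$ solves $(q,M)$. The identity

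$$q-\varepsilon\bar x+(M+\varepsilon I)(\bar x+u/\varepsilon)=q+u+M(\bar x+u/\varepsilon)$$

shows that $F_\varepsilon(\bar x)=\bar x+u/\varepsilon$. By (6), this point stays within $c\|\bar x-x^*\|$ of $x^*$ as $\varepsilon\downarrow0$. Thus $u=0$.

(iii) After multiplying by a common denominator, we may assume that the entries of $M$ and $q$ are integers of absolute value at most $\mu$. Apply Cramer's rule to $y-(M+\varepsilon I)x=q$. Each component of each basic solution is a quotient of integer polynomials in $\varepsilon$. In each polynomial, the absolute values of the coefficients sum to at most $H=n!(\mu+1)^n$.

Put $\varepsilon_0=1/(2H)$. A nonzero polynomial of this kind has no root in $(0,\varepsilon_0]$, because its term of lowest degree dominates the rest. So an index set that is feasible at $\varepsilon_0$ is feasible throughout $(0,\varepsilon_0]$.

Solve the P-matrix problem $(q,M+\varepsilon_0I)$, whose size is polynomial in that of $(q,M)$. Let $\alpha$ be the support of its solution, and consider the linear system

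$$x\ge0,\qquad y=q+Mx\ge0,\qquad y_\alpha=0,\qquad x_i=0\ \ (i\notin\alpha). \tag{7}$$

Any solution of (7) solves $(q,M)$. Conversely, if $(q,M)$ is solvable, then $F(0)=\lim s_\varepsilon(q)$ exists by (i), and it satisfies (7). Thus (7) decides the problem.

This argument applies to any $\alpha$ that is feasible at $\varepsilon_0$. Such a set is a certificate for either answer, since its feasibility and the consistency of (7) can be checked in polynomial time. ∎

Since $P\subseteq\Pi_2$, solving the LCP on $\Pi_2$ is polynomially equivalent to solving it on $P$. In particular, deciding solvability on $\Pi_2$ is not NP-hard unless NP = co-NP. For the feasible unsolvable problem with matrix (3), the alternative (5) holds with $\bar x=0$ and $u=(0,0,1)^T$.

**Remark.** Take $M=J_2$ and $q=(-1,0)^T$. Then $(0,1)^T$ is a solution, while (5) holds with $\bar x=0$ and $u=(1,0)^T$. Hence $\Pi_2$ can be described without mentioning tests. It is the largest subclass of $P_0$, closed under equivalence and passage to pivotal submatrices, on which Theorem 2(ii) is true.

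## 5. A DICHOTOMY FOR TESTS OF ORDER 2

Condition (2) can fail in two ways: exactly one of $\bar m_{ij},\bar m_{ji}$ is nonzero, or both are nonzero and have the same sign. We construct hard problems in which only one kind of failure occurs, however the matrix is pivoted.

Both constructions start from the exact cover problem, which is NP-complete [12]. Given a 0–1 matrix $B$ with $m$ columns, it asks whether

$$X(B)=\{z\in\{0,1\}^m:\ Bz=e\}$$

is nonempty. The encoding of 0–1 variables by complementarity is as in Chung [4], and the first construction is a variant of the reduction for $P_0$-matrices in [13, Section 3.4]. What we need in addition is control of the pivotal submatrices.

**Lemma 4.** *From $B$ one can construct in polynomial time an LCP $(q,M)$ whose solution set has $X(B)$ as a coordinate projection, such that $M$ has entries $0,\pm1$, belongs to $\Pi_3$, and has only zero matrices and paths as pivotal submatrices of order at most 2.*

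**Proof.** Partition the variables as $x=(w,z,v)$, with $w,z\in\mathbb R^m$, and put

$$M=\begin{pmatrix}0&0&0\\-I&0&0\\G&G'&0\end{pmatrix},\qquad q=\begin{pmatrix}0\\e\\g\end{pmatrix},$$

where

$$G=\begin{pmatrix}I\\-I\\B\\-B\end{pmatrix},\qquad G'=\begin{pmatrix}-I\\I\\B\\-B\end{pmatrix},\qquad g=\begin{pmatrix}0\\0\\-2e\\2e\end{pmatrix}.$$

The last block of inequalities says that $w=z$ and $Bz=e$. Complementarity in the second block then gives $z_i(1-z_i)=0$, so $z\in X(B)$. Conversely, $(z,z,0)$ is a solution for each $z\in X(B)$.

The matrix $M$ is strictly lower triangular. So it lies in $P_0$, it is its own only principal pivotal transform, and its principal submatrices of order at most 2 are as claimed.

Finally, suppose $m_{ij}m_{jk}\ne0$. Then $i$ is in the third block, and $j,k$ are the indices of $z_l,w_l$ for some $l$. Since $G$ and $G'$ have the same zero pattern, $m_{ik}\ne0$. Thus no principal submatrix is a path of order 3, and $M\in\Pi_3$. ∎

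**Lemma 5.** *From $B$ one can construct in polynomial time an LCP $(q,M)$ whose solution set has $X(B)$ as a coordinate projection, such that $M$ has entries $0,\pm1$, and every principal pivotal transform $\bar M$ has zero diagonal and satisfies $\bar m_{ij}=\pm\bar m_{ji}$ for all $i,j$.*

**Proof.** Partition the variables as $x=(z,w,v,v')$, and put

$$M=\begin{pmatrix}0&-I&B^T&B^T\\-I&0&0&0\\B&0&0&0\\-B&0&0&0\end{pmatrix},\qquad q=\begin{pmatrix}e\\e\\-e\\e\end{pmatrix}.$$

Every solution has $0\le z\le e$ and $Bz=e$. If $z_i<1$, complementarity gives $w_i=0$. The variable complementary to $z_i$ is then $1+(B^T(v+v'))_i\ge1$, so $z_i=0$. Thus $z\in X(B)$. Conversely, $(z,z,0,0)$ is a solution for each $z\in X(B)$.

Let $\Sigma=\operatorname{diag}(I,-I,-I,I)$, with diagonal entries $\sigma_i$. The matrix $\Sigma M$ is skew-symmetric, so $\sum_i\sigma_ix_iy_i=0$ whenever $y=Mx$. This identity is unchanged when any $x_i$ is exchanged with $y_i$. Hence $\Sigma\bar M$ is skew-symmetric for every transform $\bar M$. ∎

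**Theorem 3.** *Let $\mathcal T$ be a test of order 2 that is also closed under multiplication of rows by positive numbers. Suppose that every skew-symmetric matrix passes $\mathcal T$, and that no matrix with a negative diagonal entry does. Then exactly one of the following holds.*

(i) *$C(\mathcal T)\subseteq\Pi_2$, so that Theorem 2 applies to every matrix that passes.*

(ii) *$C(\mathcal T)\not\subseteq P_0$. In this case, deciding solvability of $(q,M)$ for $M\in C(\mathcal T)$ is NP-complete, even when $M$ has entries $0,\pm1$. Moreover, for infinitely many $n$, some such problem of order $n$ has a solution set with at least $2^{n/4}$ connected components.*

**Proof.** By Theorem 1, $C(\mathcal T)\subseteq\Pi_2$ if and only if $C(\mathcal T)\subseteq P_0$. It remains to prove the additional claims in (ii).

Let $M\in C(\mathcal T)\setminus\Pi_2$. All transforms of $M$ pass $\mathcal T$, so they have nonnegative diagonals. By Lemma 2, one of them violates (2). Hence $\mathcal T$ contains a matrix

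$$\begin{pmatrix}0&b\\b'&0\end{pmatrix},\qquad (b,b')\ne(0,0),\quad bb'\ge0.$$

It also contains all skew-symmetric matrices of order at most 2, including the zero matrices.

*Case I: $bb'=0$.* By equivalence, $\mathcal T$ contains every path of order 2. All the matrices of Lemma 4 therefore pass.

*Case II: $bb'>0$.* By row scaling and equivalence, $\mathcal T$ contains every symmetric $2\times2$ matrix with zero diagonal. All the matrices of Lemma 5 therefore pass.

In either case exact cover reduces to the LCP on $C(\mathcal T)$. Solvability is in NP, since one can guess $\alpha$ and solve (7).

For the last claim, take $B$ to have no rows. Both constructions then have order $n\le4m$, and their solution sets project continuously onto $\{0,1\}^m$. Each therefore has at least $2^m$ components. ∎

The scaling hypothesis holds for every test that looks only at the signs of entries, as (1) and (2) do. Lemma 4 also shows that the dichotomy is special to order 2. At order 3, containment in $P_0$ no longer excludes the hard problems.

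**Corollary.** *For every $r\ge3$, deciding solvability of the LCP is NP-complete on $\Pi_r$, and solution sets can have exponentially many components.*

**Proof.** The matrices of Lemma 4 lie in $\Pi_3\subseteq\Pi_r$. ∎

## 6. RECOGNIZING SUFFICIENCY INSIDE $\Pi_2$

One might hope that, once the weaker condition (2) is known to hold in all transforms, the stronger condition (1) becomes easy to check. Our final construction shows that the full difficulty found by Tseng [16] remains. As in the degeneracy problems of [3], it hides a number problem in a vanishing minor.

**Theorem 4.** *Deciding whether a rational row sufficient matrix is column sufficient is co-NP-complete.*

**Proof.** By [6, Theorem 2], failure of column sufficiency is certified by a pivotal submatrix of order at most 2. So the problem is in co-NP.

For hardness we use the partition problem [12]: given a positive integer vector $a\in\mathbb Z^m$, is there $\sigma\in\{\pm1\}^m$ with $a^T\sigma=0$? Let $K$ be the skew-symmetric matrix with $k_{ij}=\operatorname{sgn}(i-j)$. Then $I+K$ is nonsingular. For $x\in\mathbb R^m$, write $z=(I+K)x$ and $z_0=-z_m$. We have $z_i-z_{i-1}=2x_i$ and $z_i+z_{i-1}=2(Kx)_i$, so

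$$4x_i(Kx)_i=z_i^2-z_{i-1}^2,\qquad i=1,\dots,m. \tag{8}$$

Let $h=(I+K)^Ta$, and let $v^T$ be the first row of $I+K$. Put

$$A=K+hh^T,\qquad M=\begin{pmatrix}A&0\\v^T&1\end{pmatrix}.$$

The matrix $A$ is positive semidefinite, since $x^TAx=(a^Tz)^2$.

The matrix $M$ is row sufficient. Indeed, suppose $\xi_i(M^T\xi)_i\le0$ for all $i$. The last inequality gives $\xi_{m+1}=0$. The others then hold as equations, because $A^T$ is positive semidefinite.

Suppose there is no partition, and let $x_i(Ax)_i\le0$ for all $i$. Summation gives $a^Tz=0$, and hence $Ax=Kx$. By (8),

$$|z_0|\ge|z_1|\ge\dots\ge|z_m|=|z_0|.$$

So $z$ is a multiple of a sign vector and is orthogonal to $a$. This forces $z=0$ and $x=0$. By (B4), $A\in P$. Therefore $M\in P$, and $M$ is column sufficient.

Suppose instead that $\sigma$ is a partition, normalized so that $\sigma_1=1$. Choose $x$ with $z=2\sigma$. Then $Ax=Kx$, and $x_i(Ax)_i=0$ for all $i$ by (8). Also $v^Tx=2$. For $\xi=(x,-1)$, the products $\xi_i(M\xi)_i$ are $0,\dots,0,-1$. Thus $M$ is not column sufficient. ∎

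**Remark.** The direct sum $M\oplus M^T$ always lies in $\Pi_2$, by Lemma 2. It is a P-matrix when there is no partition, and it is neither row nor column sufficient when there is one. So it is NP-hard to tell whether a given member of $\Pi_2$ lies outside both classes characterized in [6]. Theorem 2 applies without that information.
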